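# Compositional Optimisation without Tracking: The Price of a Non-Euclidean Nesting

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for nested expectations keep a running estimate of each inner mean, and their guarantees rest on its Euclidean error. If the nesting is smooth in another norm, such as total variation, the inner mean cannot be estimated at a dimension-free cost. We nevertheless determine the dimension-free sample complexity of reaching $\mathbb E\|\nabla\mathcal J\|^2\le\delta$. Over all norms, and at any fixed depth, it is $\tilde\Theta(\delta^{-2})$, compared with $\mathcal O(\delta^{-3/2})$ for Euclidean nestings. Ordinary ADAM attains this rate. No algorithm improves on it, even with full knowledge of the nested maps and unlimited reuse of samples. If the maps have $\alpha$-Hölder second derivatives, the complexity is $\tilde\Theta(\delta^{-(4+\alpha)/(2+2\alpha)})$ for $\alpha\le 1/2$. The Euclidean rate is therefore available in every norm exactly when $\alpha\ge1/2$.

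## 1. Introduction

Many learning objectives pass an expected value through a non-linear function. Meta-learning evaluates a loss after adaptation to a data distribution, and reinforcement learning with general utilities evaluates a function of an occupancy measure. Motivated by the first example, Tutunov et al. (2020) proposed the solver C-ADAM and proved a complexity of $\mathcal O(\delta^{-9/4})$. Variance reduction lowers the exponent to $3/2$, which is also the optimal exponent without nesting. This suggests that nesting is statistically free.

These analyses share one step. An auxiliary variable $y_t$ tracks the inner mean $g(x_t)$, and the proof bounds $\mathbb E\|y_t-g(x_t)\|_2^2$. However, the intermediate quantity is often a probability distribution, and the outer function is smooth in the $\ell_1$ norm. Estimating a distribution on $q$ points in that norm takes $\Omega(q)$ samples. Converting the assumptions to the Euclidean norm also introduces powers of $q$. Existing guarantees therefore do not say whether such problems can be solved at a dimension-free cost, or whether nesting remains free.

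We answer both questions.

- **Tracking is unnecessary.** In every norm, the gradient of the plug-in objective has error $\mathcal O(n^{-1/2})$, although the inner means may be wrong by a constant. This holds at any depth, with one sample driving all layers.
- **Nesting is not free.** We construct a two-level problem in which every sampled map is Lipschitz and smooth, yet $\tilde\Omega(\delta^{-2})$ samples are necessary. This is the main technical result.
- **The cost vanishes at a sharp smoothness threshold.** Our bounds match all the way from Lipschitz gradients to $1/2$-Hölder second derivatives, where the Euclidean rate returns.

## 2. Related Work

Tracking goes back to Wang et al. (2017). Ghadimi et al. (2020) obtained $\mathcal O(\delta^{-2})$, and Balasubramanian et al. (2022) and Jiang et al. (2026) obtained this rate at any depth. For smooth samples, Zhang and Xiao (2021) and Jiang et al. (2022) reached $\mathcal O(\delta^{-3/2})$, the exponent of the single-level lower bound of Arjevani et al. (2023). All of these results are Euclidean.

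For general utilities, Zhang et al. (2021) impose an $\ell_2$ smoothness condition alongside the $\ell_1$ one, while Barakat et al. (2025) assume a parametric model of the occupancy measure. Higher smoothness has been used to reduce bias in conditional stochastic optimisation, where the inner distribution depends on the outer sample (He and Kasiviswanathan, 2023; Şen et al., 2026). Our problem has no such conditioning.

Several ingredients come from elsewhere. The $\mathcal O(1/n)$ bias in the *value* of a smooth functional of an empirical measure is known in mean-field theory, as is the interpolation that proves it (Delarue et al., 2019; Chassagneux et al., 2022). Our dyadic estimator is a form of nested variance reduction (Fang et al., 2018; Zhou et al., 2018).

The lower bound holds in the global-oracle model of Foster et al. (2019). It uses fingerprinting (Bun et al., 2014; Steinke and Ullman, 2015) and amplified measurements on tensor powers (Aaronson, 2018). It also borrows negative curvature as a source of hardness (Hamilton and Moitra, 2021) and the square-root weights of Bourgain's (1986) tree embedding.

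## 3. A Tracking-Free Compositional Solver

### 3.1 Problem Definition, Notation & Assumptions

We consider
$$
\min_{x\in\mathbb R^p}\ \mathcal J(x)=\mathbb E_\omega[\psi_\omega(x)]+g^m\circ\dots\circ g^1(x),\qquad g^k(y)=\mathbb E_\omega[g^k_\omega(y)],
$$
where $\omega\sim P$ and $P$ is unknown. Layer $g^k_\omega$ maps $\mathcal Y_{k-1}$ to $\mathcal Y_k$. Here $\mathcal Y_0=\mathbb R^p$ is Euclidean and $\mathcal Y_m=\mathbb R$. Every other $\mathcal Y_k$ is a closed convex subset of a finite-dimensional space with an **arbitrary norm**. The term $\psi_\omega$ is an ordinary loss and may be zero. The same $\omega$ drives all layers, so their noise may be dependent in any way.

Call a map on a convex set *$0$-regular* if its derivative is bounded by $1$ and is $1$-Lipschitz. For $\alpha\in(0,1]$, call it *$\alpha$-regular* if, in addition, its second derivative is $\alpha$-Hölder with constant $1$. Derivatives are taken along the affine hull and measured in operator norm.

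**Assumption 1.** Each $\psi_\omega$ is $0$-regular and each $g^k_\omega$ is $\alpha$-regular.

**Assumption 2.** We have $\|g^k_\omega(y)-g^k_{\omega'}(y)\|\le1$ for all $k,y,\omega,\omega'$, and $\mathcal J(0)-\inf\mathcal J\le1$.

Replacing these unit bounds by other constants changes only constant factors. An oracle call returns the value and Jacobian of one sampled map at one point.

Let $\mathcal P$ be the set of probability measures with the total variation norm $\|\cdot\|_1$. Write $g^k_Q=\int g^k_\omega\,dQ(\omega)$ and $F(x,Q)=g^m_Q\circ\dots\circ g^1_Q(x)$.

**Lemma 1.** *There is a constant $C_m$, depending only on $m$, such that $F/C_m$ is $\alpha$-regular on $\mathbb R^p\times\mathcal P$ with the norm $\|x\|+\|Q\|_1$.*

In particular, $\nabla\mathcal J$ is bounded by $L$ and is $L$-Lipschitz, with $L=C_m+1$. The intermediate norms play no further part in our upper bounds.

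### 3.2 Algorithmic Development & Theoretical Results

For a batch of independent samples, let $\hat{\mathcal J}$ be the objective with $P$ replaced by the empirical measure. Its gradient takes one forward and one backward pass.

> **Algorithm 1 (Tracking-free solver)**
>
> **Inputs:** $\delta\in(0,1)$, $\eta=\sqrt\delta/(4L)$, $J=\lfloor\log_2(1/\eta)\rfloor$, $T=\lceil32L/\delta\rceil$, batch sizes $n_0,\dots,n_J$, and $x_0=0$.
>
> **For** $t=0,\dots,T$:
> 1. Let $j\le J$ be the largest integer such that $2^j$ divides $t$. Draw a fresh batch of size $n_j$.
> 2. If $j=J$, set $G_t=\nabla\hat{\mathcal J}(x_t)$. Otherwise set $G_t=G_{t-2^j}+\nabla\hat{\mathcal J}(x_t)-\nabla\hat{\mathcal J}(x_{t-2^j})$.
> 3. If $\|G_t\|\le\sqrt\delta/2$, return $x_t$. Otherwise set $x_{t+1}=x_t-\eta G_t/\|G_t\|$.
>
> If the loop ends, return $x_0$.

**Theorem 1 (Main Result).** *Let*
$$
\kappa(\alpha)=\max\left\{\frac32,\ \frac{4+\alpha}{2+2\alpha}\right\}.
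$$

*(i) Let $\alpha\in[0,1]$. Under Assumptions 1 and 2, Algorithm 1 with suitable batch sizes returns $\tilde x$ with $\mathbb E\|\nabla\mathcal J(\tilde x)\|^2\le\delta$. It uses $\tilde{\mathcal O}(\delta^{-\kappa(\alpha)})$ samples and oracle calls. Neither the algorithm nor the bound depends on the intermediate norms or on any dimension.*

*(ii) Let $\alpha\in[0,1/2]$ and let $\delta$ be sufficiently small. There are maps with $m=2$ and a finite sample space that satisfy Assumptions 1 and 2 for every $P$, and that have the following property. Any algorithm that knows these maps, observes $n$ samples, and achieves $\mathbb E\|\nabla\mathcal J(\tilde x)\|^2\le\delta$ for every $P$ must have*
$$
n\ge\delta^{-\kappa(\alpha)}/\log^C(1/\delta),
$$
*where $C$ is absolute. The inner map is $g_\omega(x)=(x,\mathbf 1_\omega)$, where $\mathbf 1_\omega$ is the point mass at $\omega$. It takes values in $\mathbb R^p\times\mathcal P$ with the norm $\|x\|_2+\frac12\|y\|_1$. The outer function is deterministic. For $\alpha=0$ one may take $\psi_\omega=0$.*

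| Intermediate norm | Method or smoothness | Complexity |
|---|---|---|
| Euclidean | C-ADAM (Tutunov et al., 2020) | $\mathcal O(\delta^{-9/4})$ |
| Euclidean | Variance reduction (Zhang and Xiao, 2021) | $\mathcal O(\delta^{-3/2})$ |
| Arbitrary | $\alpha=0$ (this paper) | $\tilde\Theta(\delta^{-2})$ |
| Arbitrary | $0<\alpha\le1/2$ (this paper) | $\tilde\Theta(\delta^{-(4+\alpha)/(2+2\alpha)})$ |
| Arbitrary | $\alpha>1/2$ (this paper) | $\tilde{\mathcal O}(\delta^{-3/2})$ |

*Table 1. Dimension-free complexity bounds.*

A convex domain alone does not cause the separation. In a two-level Euclidean problem, projecting the tracker onto $\mathcal Y_1$ does not increase its error.

**Proof Road-Map.** For (i), we bound the bias of the plug-in value and convert it into a gradient bound by finite differences. For (ii), we build a puzzle whose stages use up samples, and then an objective whose stationary points all solve the puzzle. Appendix A contains the full proofs.

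#### 3.2.1 Preliminary Lemmas

The next lemma replaces the usual tracking estimate.

**Lemma 2 (Plug-in Gradients).** *Let $\xi=\nabla\hat{\mathcal J}-\nabla\mathcal J$ for a batch of size $n$, and put $s=n^{-1/2}$. Fix $\lambda\ge1$ and points with $\|x-x'\|\le r\le1$. Each of the bounds*
$$
\|\xi(x)\|\le C\lambda s,\qquad\|\xi(x)-\xi(x')\|\le C\lambda\min\{sr^\alpha,\ rs^\alpha\}
$$
*holds with probability at least $1-e^{-\lambda^2}$, where $C$ depends only on $m$.*

When $\alpha=0$, the first bound is enough to make ADAM (Kingma and Ba, 2015) optimal.

**Corollary 1 (ADAM).** *Fix $\beta_1,\beta_2\in[0,1)$, $\epsilon_0>0$ and $0<\eta\le\epsilon_0(1-\beta_1)/(2L)$. Start from $x_1=\mathbf m_0=\mathbf v_0=0$. For $t=1,\dots,T$, compute $G_t=\nabla\hat{\mathcal J}(x_t)$ on a fresh batch of size $T$ and set*
$$
\mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)G_t,\quad \mathbf v_t=\beta_2\mathbf v_{t-1}+(1-\beta_2)G_t^2,\quad x_{t+1}=x_t-\frac{\eta\,\mathbf m_t}{\sqrt{\mathbf v_t}+\epsilon_0}.
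$$
*A uniformly chosen iterate satisfies $\mathbb E\|\nabla\mathcal J(\tilde x)\|^2=\mathcal O(1/T)$. Hence $\mathcal O(\delta^{-2})$ samples suffice.*

#### 3.2.2 Steps in Main Proof

For (i), the iterates travel a distance $\mathcal O(\delta^{-1/2})$, so about $\delta^{-1/2}/r$ increments of length $r$ must be estimated. By Lemma 2, the most expensive length is $r\approx\delta^{1/(2+2\alpha)}$ if $\alpha<1/2$, and $r\approx1$ otherwise.

For (ii), fix a signal strength $\varepsilon$.

1. We define $S$ equations whose coefficients depend on the answers given to earlier equations. Solving one equation makes $\Omega(\varepsilon^{-2})$ samples uninformative about all later ones.
2. We add a clock $\tau$ that magnifies violations by $e^\tau$. At a violated equation, either changing $\tau$ or repairing the answer gives descent. A normalisation makes the resulting loss smooth in total variation.
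3. We embed the hyperbolic space of clock–answer pairs in Euclidean space.
4. We show that penalising the distance to this embedding creates no new stationary points.
5. Rescaling allows $S\approx\varepsilon^{-2-\alpha}$ at accuracy $\sqrt\delta\approx\varepsilon^{1+\alpha}$.

## 4. Use Case: Model-Agnostic Meta-Learning

Tutunov et al. (2020) write one-step MAML (Finn et al., 2017) over $K$ tasks as a nesting by stacking the adapted parameters. They leave several inner steps to future work. Let $\omega=(\omega_1,\dots,\omega_K)$ hold one example per task. An inner step of size $a$ is the layer
$$
(y_j)_{j\le K}\ \mapsto\ \big(y_j-a\nabla\mathcal L_j(y_j;\omega_j)\big)_{j\le K}.
$$
In the root-mean-square norm, the smoothness constant of this layer can be of order $\sqrt K$. In the norm $\max_j\|y_j\|_2$, it does not depend on $K$.

Suppose the sampled losses have bounded values, gradients and Hessians, and Lipschitz Hessians. Corollary 1 then shows that ordinary ADAM solves MAML, with any fixed number of inner steps, using $\mathcal O(\delta^{-2})$ examples per task. One batch may be shared by all inner steps and the outer loss.

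**Implications.** The same guarantee covers every adaptation rule whose post-adaptation loss $F(x,Q)$ is $0$-regular, since the proof uses nothing else. For gradient steps, one can do better by applying Euclidean variance reduction task by task. Theorem 1(ii) shows that this improvement is impossible for general smooth adaptation rules, even with one task.

## 5. Conclusions and Future Work

Compositional problems can be solved at a dimension-free cost even when their inner means cannot be estimated. In the worst norm, the cost exceeds the Euclidean one exactly when $\alpha<1/2$.

Our results assume bounded noise, and we prove no matching lower bound for $\alpha>1/2$. The hard instances have very large dimension, and their outer function is defined on a convex set rather than a whole vector space. We leave open globally defined outer functions and the exponent for individual norms between $\ell_1$ and $\ell_2$.

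## A. Theoretical Results

### A.1 Proof of Lemma 1

Let $\nu,\nu'$ be signed measures of total mass zero. In directions $(v,\nu)$ and $(v',\nu')$, the map $(y,Q)\mapsto g_Q(y)$ has first and (for $\alpha>0$) second derivatives
$$
Dg_Q(y)v+g_\nu(y),\qquad D^2g_Q(y)[v,v']+Dg_\nu(y)v'+Dg_{\nu'}(y)v.
$$
Assumption 2 gives $\|g_\nu(y)\|\le\|\nu\|_1$, and Assumption 1 gives the same bound for the derivatives of $g_\nu$. Bounded Lipschitz maps are $\alpha$-Hölder. Hence $(y,Q)\mapsto(g_Q(y),Q)$ is $\alpha$-regular up to an absolute constant. The chain rule completes the proof. ∎

### A.2 Proof of Lemma 2

Suppose a Euclidean vector $X$ changes by at most $c$ when one of $n$ independent samples is replaced. The Efron–Stein and McDiarmid inequalities give
$$
\|X-\mathbb EX\|\le2\lambda c\sqrt n\quad\text{with probability at least }1-e^{-2\lambda^2}.\tag{1}
$$
Thus the unbiased $\psi$ term contributes $\mathcal O(\lambda s)$ to $\xi(x)$ and $\mathcal O(\lambda sr)$ to the increment. Since $2e^{-2\lambda^2}\le e^{-\lambda^2}$, it remains to treat the nested term with one application of (1).

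**Bias.** Put $\nu_k=\mathbf 1_{\omega_k}-P$ and $Q_k=P+\frac1n\sum_{i\le k}\nu_i\in\mathcal P$. Then $Q_n$ is the empirical measure. Since $\nu_k$ is centred and independent of $Q_{k-1}$,
$$
b(x):=\mathbb EF(x,Q_n)-F(x,P)=\sum_{k=1}^n\mathbb E\Big[F(x,Q_k)-F(x,Q_{k-1})-\tfrac1nD_QF(x,Q_{k-1})\nu_k\Big].
$$
Each bracket is $\mathcal O(n^{-2})$. For $\alpha>0$ it equals
$$
n^{-2}\int_0^1(1-t)\,D_Q^2F(x,Q_{k-1}+t\nu_k/n)[\nu_k,\nu_k]\,dt,
$$
which is $\alpha$-Hölder in $x$ with constant $\mathcal O(n^{-2})$. In both cases, $|b(x+sv)-b(x-sv)|\le Cs^{2+\alpha}$ for every unit vector $v$. By Taylor's theorem, the same difference equals $2s\langle\nabla b(x),v\rangle+\mathcal O(s^{2+\alpha})$. Therefore
$$
\|\nabla b(x)\|\le Cs^{1+\alpha}.\tag{2}
$$

**Fluctuations.** We may assume $r=\|x-x'\|$. By Lemma 1, replacing a sample changes $\xi(x)$ by at most $C/n$, and changes $\xi(x)-\xi(x')$ by at most $Cr^\alpha/n$. With (1) and (2), this proves the first bound, and the second when $r\ge s$.

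For $0<r<s$, put $x''=x+(s/r)(x'-x)$. Regularity gives
$$
\xi(x')-\xi(x)=(r/s)\big(\xi(x'')-\xi(x)\big)+\mathcal O(rs^\alpha).
$$
Now apply the case $r=s$. ∎

### A.3 Proof of Corollary 1

We use the moving-average argument of Guo et al. (2021). Write $\Delta_t=x_{t+1}-x_t=-H_t\mathbf m_t$, with $\Delta_0=0$. Since $\|G_t\|\le L$, we have $aI\preceq H_t\preceq bI$ for $a=\eta/(L+\epsilon_0)$ and $b=\eta/\epsilon_0$. With $d_t=\mathbf m_t-\nabla\mathcal J(x_t)$, smoothness gives
$$
\mathcal J(x_{t+1})\le\mathcal J(x_t)-\tfrac a2\|\nabla\mathcal J(x_t)\|^2+\tfrac b2\|d_t\|^2-\big(\tfrac1{2b}-\tfrac L2\big)\|\Delta_t\|^2.
$$
Let $\xi_t=G_t-\nabla\mathcal J(x_t)$ and $d_0=-\nabla\mathcal J(x_1)$. Convexity of the squared norm gives
$$
\|d_t\|^2\le\beta_1\|d_{t-1}\|^2+2(1-\beta_1)\|\xi_t\|^2+\frac{2L^2}{1-\beta_1}\|\Delta_{t-1}\|^2.
$$
Sum both inequalities over $t$ and substitute the second into the first. The terms $\|\Delta_t\|^2$ have non-positive coefficients because $b\le(1-\beta_1)/(2L)$. Lemma 2 gives $\mathbb E\|\xi_t\|^2=\mathcal O(1/T)$. Hence $\sum_t\mathbb E\|\nabla\mathcal J(x_t)\|^2=\mathcal O(1)$. ∎

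### A.4 Proof of Theorem 1(i)

Put $\lambda^2=\log(16(T+1)L^2/\delta)$, $r_j=2^j\eta$ and $a=\sqrt\delta/(4C\lambda(J+1))$. Choose
$$
n_J=\lceil a^{-2}\rceil,\qquad n_j=\big\lceil\min\{r_j^{2\alpha}a^{-2},\ (r_j/a)^{2/\alpha}\}\big\rceil\quad(j<J),
$$
omitting the second entry of the minimum when $\alpha=0$.

Apply Lemma 2 conditionally at each iteration. With probability at least $1-\delta/(16L^2)$, every fresh estimate has error at most $a$. Each $G_t$ is a sum of at most $J+1$ such estimates, so $\|G_t-\nabla\mathcal J(x_t)\|\le\sqrt\delta/4$.

On this event, every step lowers $\mathcal J$ by at least $\eta\sqrt\delta/4-L\eta^2/2=\delta/(32L)$. The algorithm therefore stops inside the loop, with $\|\nabla\mathcal J\|\le3\sqrt\delta/4$. Including the failure event, $\mathbb E\|\nabla\mathcal J(\tilde x)\|^2\le10\delta/16$.

Level $j$ is used $\mathcal O(\delta^{-1/2}/r_j)$ times. Resets cost $\tilde{\mathcal O}(\delta^{-3/2})$ and rounding costs $\mathcal O(\delta^{-1})$. Apart from rounding, $n_j/r_j$ is bounded as follows.

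- If $\alpha\ge1/2$, it is at most $a^{-2}$.
- If $0<\alpha<1/2$, it is the minimum of a decreasing and an increasing function of $r_j$. These meet at $a^{1/(1+\alpha)}$, with value $a^{-3/(1+\alpha)}$.
- If $\alpha=0$, it is at most $a^{-2}/\eta$.

Summing over $j$ gives $\tilde{\mathcal O}(\delta^{-\kappa(\alpha)})$ samples. Each is used in at most $2(m+1)$ calls. ∎

### A.5 Proof of Theorem 1(ii)

Notation in this section is local. Let $\varepsilon$ be small and $\ell=\log(1/\varepsilon)$. The constants $c,C$ are absolute, $X\lesssim Y$ means $X\le\ell^CY$, and $o(1)$ refers to $\varepsilon\to0$. No constant depends on a dimension. Set
$$
S=\lceil\varepsilon^{-2-\alpha}\rceil,\quad n=\lfloor S/(100\varepsilon^2)\rfloor,\quad\gamma=\varepsilon^{10},\quad N=\lceil\varepsilon^{-30}\rceil,
$$
$$
\tau_t=50\ell t,\quad T=\tau_{S+1},\quad\iota=e^{-10T}.
$$
Fix a smooth non-decreasing function $\sigma$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\chi(r)=1-\sigma(r-2)$.

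#### Step 1: A puzzle that uses up samples

An *answer* is $\theta=(\theta_1,\dots,\theta_S)$ with $\theta_t\in\mathbb R^{d_t}$. Let $K$ be the set of answers with all $\|\theta_t\|\le2$, and put $\bar\theta_t=\chi(\|\theta_t\|)\theta_t$. Define unit vectors by $e_1=1$ and
$$
q_t=\tfrac1{\sqrt2}\Big(\bar\theta_t/4,\ \sqrt{1-\|\bar\theta_t\|^2/16},\ e_t\Big),\qquad e_t=\bigotimes_{j<t}q_j^{\otimes N}\in\mathbb R^{k_t}.
$$
Thus $e_t$ encodes the answers before stage $t$. A *sample* is a tuple $\omega=(M_1,\dots,M_S)$ with $M_t\in\mathbb R^{d_t\times k_t}$. Its residuals and scores are
$$
r_{\omega,t}=\langle\bar\theta_t,M_te_t\rangle-\varepsilon,\qquad\mu_{\omega,t}=\max_{j<t}|r_{\omega,j}|,\qquad\mu_{\omega,1}=0.
$$

We have $r_{\omega,j}=\langle q_j,O_jq_j\rangle$, where $O_j$ is $-\varepsilon I$ plus the corner blocks $4M_j$ and $4M_j^{\mathsf T}$. Let $\bar O_j$ be the average of the $N$ operators that apply $O_j$ to one factor of the $N$-fold tensor power. For $t\le S+1$, put $\gamma_t=3\gamma(S+2-t)$. Let $\Pi_{j,t}$ be the spectral projection of $\bar O_j$ on $[-\gamma_t,\gamma_t]$, and let $\Pi_t=\bigotimes_{j<t}\Pi_{j,t}$. This projection depends on $M_1,\dots,M_{t-1}$ and not on $\theta$.

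Suppose all $\|M_j\|\le2$. The spectral measure of $\bar O_j$ in the vector $q_j^{\otimes N}$ is the law of an average of $N$ independent variables in $[-9,9]$ with mean $r_{\omega,j}$. Since $2Se^{-N\gamma^2/162}\le\iota^2$, Hoeffding's inequality gives, for every $\theta$,
$$
\mu_{\omega,t}\le\gamma_t-\gamma\ \Rightarrow\ \|\Pi_te_t-e_t\|\le\iota,\qquad\mu_{\omega,t}\ge\gamma_t+\gamma\ \Rightarrow\ \|\Pi_te_t\|\le\iota.\tag{3}
$$

Draw hidden matrices $U_t\in\mathbb R^{d_t\times k_t}$ with independent $\mathcal N(0,1/d_t)$ entries. Given $U=(U_t)_t$, generate a sample stage by stage as
$$
M_t=(\varepsilon U_t+\Xi_t)\Pi_t,
$$
where $\Xi_t$ is a fresh independent copy of $U_t$. Superscripts $i\le n$ index independent samples.

The number $k_t$ depends only on $N$ and $d_1,\dots,d_{t-1}$. We can therefore choose $d_t\ge\iota^{-5}$ successively, so large that with probability at least $1-\iota^2$,
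$$
[U_t,\Xi_t^1,\dots,\Xi_t^n]\text{ is within }\iota\text{ of an isometry in operator norm, for every }t.\tag{4}
$$

**Lemma 3.** *Let $\theta\in K$ be computed, possibly at random, from $n$ samples. The probability that $|\langle\theta_t,U_te_t\rangle-1|\le2\gamma$ for all $t$ is $o(1)$.*

*Proof.* Each $\Pi^i_t$ is a function of the earlier observed matrices. The likelihood of $U$ is therefore proportional to
$$
\prod_{t,i}\exp\Big(d_t\varepsilon\langle M_t^i,U_t\rangle_F-\tfrac12d_t\varepsilon^2\|U_t\Pi_t^i\|_F^2\Big).
$$
Put $\Sigma_t=I+\varepsilon^2\sum_i\Pi_t^i$. Completing the square shows that, given all samples,
$$
W_t:=U_t\Sigma_t-\varepsilon\sum_iM_t^i=U_t-\varepsilon\sum_i\Xi_t^i\Pi_t^i
$$
has independent centred Gaussian rows with covariance $\Sigma_t/d_t$. Hence $|\langle\theta_t,W_te_t\rangle|\le\gamma$ for all $t$, with probability $1-o(1)$.

Suppose this holds, together with (4) and the event in the lemma. The numbers $\nu_t^i=\langle\theta_t,\Xi_t^i\Pi_t^ie_t\rangle$ then satisfy
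$$
\varepsilon\sum_i\nu_t^i\ge1-3\gamma,\qquad\sum_i(\nu_t^i)^2\le5.\tag{5}
$$

Call sample $i$ *spent at $t$* if $\mu^i_t\ge\gamma_t+\gamma$. Scores increase and thresholds decrease, so a spent sample remains spent.

- If sample $i$ is spent at $t$, then (3) gives $|\nu_t^i|\le C\iota$.
- If it is not spent at $t+1$, then $\mu^i_{t+1}<\gamma_t-2\gamma$. By (3), $r^i_t=\nu^i_t+\mathcal O(\gamma)$, and so $|\nu_t^i|\le CS\gamma$.

These two groups contribute at most $C\varepsilon nS\gamma=o(1)$ to the first sum in (5). By Cauchy–Schwarz, at least $1/(20\varepsilon^2)$ samples are spent at $t+1$ but not at $t$. Summing over $t$ gives $n\ge S/(20\varepsilon^2)$, a contradiction. ∎

Let $\Omega$ be a finite $\iota$-net of $\{\omega:\max_t\|M_t\|\le2\}$. Let $P_U$ be the law of a sample rounded to its nearest point in $\Omega$. Lemma 3 also applies to rounded samples, since they are functions of the original ones.

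#### Step 2: A loss that is smooth in total variation

Identify $\theta$ with $h=(e^{-\tau_t}\theta_t)_t$, so that $\|h\|\le3\varepsilon^{50}$ on $K$. At a point $(\tau,h)$, use the *local coordinates*
$$
(a,u)\mapsto(\tau+a,\ h+e^{-\tau}u),
$$
and write $\partial^j$ for derivatives in $(a,u)$ at zero. A displacement $u$ changes $\theta_t$ by $\lambda_tu_t$, where $\lambda_t=e^{\tau_t-\tau}$.

For $j=1,2,3$,
$$
\|\partial^je_t\|\le\gamma\lambda_t^j.\tag{6}
$$
Indeed, by induction $\|\partial^jq_i\|\le C\lambda_i^j$ for $i<t$. The Leibniz rule then gives $\|\partial^je_t\|\le(CN\sum_{i<t}\lambda_i)^j\le(C\varepsilon^{20}\lambda_t)^j$.

Put $\sigma_t=\sigma(\tau-\tau_t)$ and $w_t=\sigma_t/\lambda_t$. Call stage $t$ *active* if $\tau\ge\tau_t$, and *new* if $0\le\tau-\tau_t<1$. At most one stage is new. For a sample with all $\|M_t\|\le2$, define
$$
\rho_\omega=(w_tr_{\omega,t})_{t\le S},\quad\varphi_\omega=\log(1+\|\rho_\omega\|^2),\quad b_\omega=\chi(\|\rho_\omega\|)\rho_\omega,\quad\zeta_\omega=\varepsilon^{\chi(\|\rho_\omega\|+1)}.
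$$
Thus $\zeta_\omega=\varepsilon$ if $\|\rho_\omega\|\le1$, and $\zeta_\omega=1$ if $\|\rho_\omega\|\ge2$. For a probability measure $y$ on such samples, put
$$
B=\mathbb E_yb_\omega,\quad Z=\mathbb E_y\zeta_\omega,\quad A_t=\mathbb E_yM_te_t,\quad\Gamma_t=\sqrt{\|A_t\|^2+Z^2},
$$
$$
G(\tau,h;y)=\log\Big(1+\sum_tB_t^2/\Gamma_t^2\Big).
$$
Note that $\Gamma_t\ge Z\ge\varepsilon$.

**Lemma 4.** *The local derivatives of $\varphi_\omega$ of orders 1 to 3 are $\mathcal O(1)$. Also $0\le G\lesssim1$. All derivatives of $G$ of orders 1 to 3 in $(a,u,y/\varepsilon)$ are $\lesssim1$, where $y$ carries the $\ell_1$ norm.*

*Proof.* Inactive stages contribute zero nearby, so consider an active $t$. Let $R=w_t(\langle\bar\theta_t,Me_t\rangle-\beta\varepsilon)$, with $\|M\|\le2$ and $\beta\in[0,1]$. For $1\le j\le3$ and unit directions with $u$-components $u^1,\dots,u^j$,
$$
|\partial^jR|\le|R|+C(\|Me_t\|+\varepsilon)\Big(\mathbb 1\{t\text{ is new}\}+\sum_i\|u_t^i\|\Big)+C\gamma.\tag{7}
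$$
To see this, note that the derivatives of $w_t$ are $\mathcal O(1/\lambda_t)$, and equal $w_t$ unless $t$ is new. A derivative on $\bar\theta_t$ supplies a factor $\lambda_t\|u_t^i\|$. By (6), a derivative on $e_t$ supplies a factor $\gamma\lambda_t$.

Taking the Euclidean norm over $t$ gives $\|\partial^j\rho_\omega\|\le C(1+\|\rho_\omega\|)$. The $j$th derivative of $\log(1+\|\rho\|^2)$ is $\mathcal O((1+\|\rho\|)^{-j})$. This proves the claim for $\varphi_\omega$. We also obtain $\|\partial^jb_\omega\|\le C$ and $\|\partial^j\zeta_\omega\|\lesssim\zeta_\omega$.

Now allow derivatives in $y/\varepsilon$ as well. By (6) and $Z\ge\varepsilon$, every derivative of $(A_t,Z)$ is $\lesssim Z$. Hence every derivative of $1/\Gamma_t$ is $\lesssim1/\Gamma_t$.

A derivative of $B$ that involves $y/\varepsilon$ has norm $\mathcal O(\varepsilon)$. For the other derivatives, let $I$ be the set of samples with $\|\rho_\omega\|<2$ at the base point.

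- The complement of $I$ has mass at most $Z$, so it contributes $\mathcal O(Z)$ to $B$ and its derivatives.
- The contribution of $I$ to $B_t$ has the form $R$, with $M=\int_IM_t\,dy$ and $\|Me_t\|\le\|A_t\|+2Z\le3\Gamma_t$.

Divide (7) by $\Gamma_t$, take the norm over $t$, and use $\gamma\sqrt S\le\varepsilon$. The vector $X=(B_t/\Gamma_t)_t$ then has all derivatives of orders 1 to 3 bounded by $\lesssim1+\|X\|$. Since $G=\log(1+\|X\|^2)$ and $\|X\|\le3/\varepsilon$, the lemma follows. ∎

Choose $H\lesssim1$ with $H\ge3+\sup|\partial_\tau G|$, and define
$$
\Phi(\tau,h;y)=H\,\mathbb E_y\varphi_\omega+G.
$$
Call $U$ *good* if each $U_t$ is within $\iota$ of an isometry $\tilde U_t$. For good $U$, put $r_t=\langle\bar\theta_t,\tilde U_te_t\rangle-1$ and $V=\frac12\sum_tw_t^2r_t^2$. Let $\Phi^*$ be $\Phi$ evaluated at the point mass on the noiseless sample $\omega^*=(\varepsilon\tilde U_t)_t$.

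**Lemma 5.** *Let $U$ be good, $\tau\le T+4$ and $h\in K$.*

1. *The local gradients of $\Phi(\cdot;P_U)$ and $\Phi^*$ differ by $o(1)$, uniformly.*
2. *We have $\partial_\tau\Phi^*\ge0$. If $\partial_\tau\Phi^*\le3/2$, then $V\le3$.*
3. *If $1/2\le\partial_\tau\Phi^*\le3/2$, some direction $u$ feasible for $K$ has $\|u\|\le10$ and $\partial\Phi^*[u]\le-c$.*

*Proof.* (1) Fix any $h$ and any $\tau\le T+5$. Let $t^*$ be the first stage with $|\varepsilon r_t|>\gamma$, or $S$ if there is none. Outside an event of probability $2\iota^2$, a fresh unrounded sample satisfies
$$
\|M_t\|\le2\quad\text{and}\quad|\langle\bar\theta_t,\Xi_t\Pi_te_t\rangle|\le\iota\qquad\text{for all }t.
$$
The second bound follows from Chebyshev's inequality, because $\Xi_t$ is independent of $\Pi_t$. Induction using (3) gives
$$
\|\Pi_te_t-e_t\|\le\iota,\qquad|r_{\omega,t}-\varepsilon r_t|\le C\iota\qquad(t\le t^*).
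$$
Since $\mathbb E[\Xi_t\Pi_t]=0$, we also have $\|A_t-\varepsilon\tilde U_te_t\|\le C\iota$ for $t\le t^*$. Rounding preserves these estimates for $r_{\omega,t}$ and $A_t$; for $A_t$, use Cauchy–Schwarz on the exceptional event. There are two cases.

- No stage after $t^*$ is active. Then $\mathbb E\varphi_\omega$, $B$, $Z$ and the active $A_t$ are within $e^{-T}$ of their noiseless values.
- Stage $t^*+1$ is active. Then coordinate $t^*$ of $\rho_{\omega^*}$ exceeds $\varepsilon^{-40}$ in magnitude. The later coordinates of $\rho_\omega$ and $\rho_{\omega^*}$ together are smaller by a factor $\mathcal O(\varepsilon^{40})$. Off the exceptional event, $|\varphi_\omega-\varphi_{\omega^*}|\le C\varepsilon^{40}$ and $b_\omega=b_{\omega^*}=0$.

In both cases $|\Phi(\cdot;P_U)-\Phi^*|\le\varepsilon$. By Lemma 4, a finite difference of length $\sqrt\varepsilon$ bounds the difference of the gradients by $\lesssim\sqrt\varepsilon$.

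(2) We have $\partial_\tau V\ge2V$ and $\|\rho_{\omega^*}\|^2=2\varepsilon^2V$. If $2\varepsilon^2V\ge1$, then $\partial_\tau\varphi_{\omega^*}\ge1$, so $\partial_\tau\Phi^*\ge3$. Otherwise $B_t=\varepsilon w_tr_t$ and $\Gamma_t^2=2\varepsilon^2$, so
$$
\Phi^*=H\log(1+2\varepsilon^2V)+\log(1+V),\qquad\partial_\tau\Phi^*\ge\frac{2V}{1+V}.
$$
Both claims follow.

(3) By (2), $V\le3$, so $d\Phi^*/dV\in[1/4,2]$. Since $|r_t|\le3$ and at most one stage is new, $\partial_\tau V\le2V+C\sqrt V$. Hence $V\ge c$.

Move in the feasible direction
$$
\dot\theta_t=\sigma_t|r_t|\big(-2\,\mathrm{sign}(r_t)\tilde U_te_t-\theta_t\big).
$$
Its local norm is at most $4\sqrt{2V}\le10$, and $r_t\langle\dot\theta_t,\tilde U_te_t\rangle\le-\sigma_tr_t^2$. Using (6) for the change in $e_t$,
$$
\dot V\le-\sum_t\sigma_tw_t^2r_t^2+C\gamma\sqrt S.
$$
Every active stage has $\sigma_t=1$, except a new one, for which $\sigma_t\ge w_t|r_t|/9$. As $V\ge c$, the right side is at most a negative constant. ∎

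#### Step 3: A Euclidean embedding

**Lemma 6.** *There is a smooth map $(\tau,h)\mapsto E_\tau(h)$ into a finite-dimensional Euclidean space whose local derivatives of orders 1 to 4 are $\lesssim1$. For $0\le\tau\le T+4$ and $\|h\|,\|h'\|\le4$, the distance $\Delta=\|E_\tau(h)-E_\tau(h')\|$ satisfies*
$$
c\log(1+r)\le\Delta\le C\log(1+r),\qquad r=e^\tau\|h-h'\|,\tag{8}
$$
$$
\partial_\tau\Delta^2\ge c\,\Delta^2/(1+\Delta).\tag{9}
$$

*Proof.* Let $\mathsf k$ be the Gaussian feature map, with $\langle\mathsf k(u),\mathsf k(u')\rangle=e^{-\|u-u'\|^2/2}$. Its derivatives have dimension-free bounds. Put $\mathsf a(v)=\sqrt v\,\sigma(v)\chi(v/T)$ for $v>0$, and $\mathsf a(v)=0$ otherwise. First let $E_\tau(h)$ be the Hilbert-valued $L^2$ function
$$
v\mapsto\mathsf a(\tau-v)\,\mathsf k(e^vh).
$$
A local derivative of order $i$ in $a$ and order $j$ in $u$ has squared norm at most $C\int\mathsf a^{(i)}(v)^2e^{-2jv}dv$. This is $\mathcal O(\log T)$ when $1\le i+j\le4$.

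Put $k=\log\max\{r,1\}$. Then
$$
\Delta^2=2\int\mathsf a(v)^2\big(1-e^{-r^2e^{-2v}/2}\big)dv\asymp(1+k)^2\min\{1,r^2\},
$$
which is (8). In this formula $\partial_\tau=r\partial_r$, and the differentiated integrand is non-negative. The interval $[k+1,k+2]$ contributes at least $c(1+k)\min\{1,r^2\}$, which gives (9).

Finally, apply a finite-rank orthogonal projection. By compactness, we can make it change $D_hE$ and $\partial_\tau D_hE$ by at most any prescribed $\eta>0$ on the stated range. Then $\Delta^2$ and $\partial_\tau\Delta^2$ change by at most $2\eta^2\|h-h'\|^2$. Both were at least $c\|h-h'\|^2$, so (8) and (9) persist. ∎

#### Step 4: The Euclidean objective

**A smooth retraction.** Let $r_0=\ell^{-C}$ with $C$ large. Consider the tube of points $(\tau,x)$ with $0<\tau<T+4$ and $\|x-E_\tau(h_0)\|<r_0$ for some $\|h_0\|\le3$. By (8), every minimiser of $\|x-E_\tau(h)\|^2$ over $\|h\|\le4$ lies within local distance $Cr_0$ of $h_0$. On this local ball the Hessian is at least $cI$, because (8) bounds $\partial_uE$ from below.

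The minimiser $\pi(\tau,x)$ is therefore unique. By the implicit function theorem, its derivatives of orders 1 to 3, in local coordinates, are $\lesssim1$. The cutoff
$$
\vartheta(\tau,x)=\chi\big(10\|x-E_\tau(\pi)\|/r_0\big)\,\chi(2\|\pi\|)
$$
extends smoothly by zero outside the tube. Put $\tilde G(\tau,x;y)=\vartheta\,G(\tau,\pi;y)$. By Lemma 4, its derivatives of orders 1 to 3 in $(\tau,x,y/\varepsilon)$ are $\lesssim1$.

**Extending $\varphi_\omega$.** Join $(\tau,h)$ to $(\tau,h')$ by lowering $\tau$ by $\log\max\{r,1\}$, moving across, and raising $\tau$ again. Lemma 4 gives $|\varphi_\omega(\tau,h)-\varphi_\omega(\tau,h')|\le C\log(1+r)$. By Lemma 6, $\varphi_\omega$ thus has Lipschitz constant $\lesssim1$ as a function of $(\tau,E_\tau(h))$ on the range of that lemma. Extend it to the whole space with the same constant and with values in $[0,CT]$.

Every $\beta$-Lipschitz function on a Euclidean space is uniformly within $1$ of a $\beta$-Lipschitz function with $C\beta^2$-Lipschitz gradient (Lasry and Lions, 1986). Let $\Psi_\omega$ be such an approximation of the extension, and put
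$$
\tilde\varphi_\omega=\Psi_\omega+\vartheta\cdot\big(\varphi_\omega(\tau,\pi)-\Psi_\omega\big),\qquad\tilde\Phi=H\,\mathbb E_P\tilde\varphi_\omega+\tilde G(\cdot;P).
$$
The bracket is $\lesssim1$ on the tube. Hence $\nabla\tilde\varphi_\omega$ and $\nabla\tilde\Phi$ are bounded and Lipschitz with constants $\lesssim1$. Moreover, $\tilde\Phi(\tau,E_\tau(h))=\Phi(\tau,h;P)$ for $\|h\|\le1$.

**The penalty.** Let $\tau(s)\in[1,T+3]$ be smooth, with $0\le\tau'\le1$ and $\tau(s)=s$ on $[2,T+2]$. Let $v$ be smooth, with $v(0)=0$, $|v'|\le1$, $v'=-1$ on $(-\infty,T]$ and $v'=1$ on $[T+1,\infty)$. Choose both with derivatives $\mathcal O(1)$. For $z=(s,x)$ and a large power $\Lambda$ of $\ell$, put
$$
D_0(z)=\min_{h\in K}\sqrt{1+\|x-E_{\tau(s)}(h)\|^2},\qquad D(z)=\max_{z'}\Big[D_0(z')-\tfrac{\Lambda^2}2\|z-z'\|^2\Big].
$$
In the rest of this step, constants hidden by $\lesssim$ do not depend on $\Lambda$.

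The functions under the minimum have gradients and Hessians $\lesssim1$. Thus $-D$ is a Moreau envelope of a Lipschitz weakly convex function, and $\nabla D$ is $C\Lambda^2$-Lipschitz. The maximiser satisfies $\|z'-z\|\lesssim\Lambda^{-2}$. By Danskin's theorem, $\nabla D(z)$ is a convex combination of the gradients at $z'$ of the functions that attain $D_0(z')$. Define
$$
\mathcal F(s,x)=v(s)+\Lambda D(s,x)+\tilde\Phi(\tau(s),x).
$$

**Lemma 7.** *There is a measurable map $z\mapsto\hat\theta(z)\in K$, independent of $U$, with the following property. If $U$ is good, $P=P_U$ and $\|\nabla\mathcal F(z)\|\le1/\Lambda$, then $|r_t(\hat\theta(z))|\le\gamma$ for all $t$.*

*Proof.* Write the maximiser as $z'=(s,x)$. Put $\tau=\tau(s)$, $d=\mathrm{dist}(x,E_\tau(K))$ and $R=\sqrt{1+d^2}$. Let $\mathbf E$ denote the convex combination over nearest points $E=E_\tau(h)$ described above, and let $\bar E=\mathbf EE$. Moving the other terms of $\nabla\mathcal F$ from $z$ to $z'$ gives
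$$
\Big\|\nabla_x\tilde\Phi+\frac\Lambda R(x-\bar E)\Big\|\lesssim\frac1\Lambda,\qquad|v'(s)+\tau'(s)\Theta|\lesssim\frac1\Lambda,\tag{10}
$$
where
$$
\Theta=\partial_\tau\tilde\Phi+\frac\Lambda R\,\mathbf E\langle E-x,\partial_\tau E\rangle.
$$
In particular, $\|x-\bar E\|\lesssim R/\Lambda$.

*The point is close to the embedding.* Suppose $d\ge r_0/5$. Then $R\lesssim d$, so $\|x-\bar E\|\le d/2$ for large $\Lambda$. The distance $\Delta$ between two independent nearest points satisfies
$$
\Delta\le2d,\qquad\mathbf E\Delta^2=2(d^2-\|x-\bar E\|^2)\ge d^2.
$$
By (9), $\mathbf E\,\partial_\tau\Delta^2\ge cd^2/(1+2d)\gtrsim R$. We also have the identity
$$
\mathbf E\langle E-x,\partial_\tau E\rangle=\tfrac14\mathbf E\,\partial_\tau\Delta^2+\langle\bar E-x,\mathbf E\,\partial_\tau E\rangle.
$$
Therefore $\Theta\ge\Lambda\ell^{-C}-\ell^C\ge2$.

Some pair has $\Delta\ge r_0/5$, while $K$ has diameter at most $6\varepsilon^{50}$. By (8), this forces $s>2$. Hence $\tau'(s)=1$ or $v'(s)=1$. In either case $v'+\tau'\Theta\ge1$, contradicting (10).

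*The nearest answer is almost stationary.* We now know that $d<r_0/5$. By local strong convexity and the convexity of $K$, the nearest point $h\in K$ is unique. So $\bar E=E$ and $d\lesssim1/\Lambda$. Every feasible direction $u$ satisfies $\langle E-x,\partial E[u]\rangle\ge0$.

Pair the first vector in (10) with $\partial E[u]$ and with $\partial_\tau E$. Replace $\nabla\tilde\Phi(\tau,x)$ by $\nabla\tilde\Phi(\tau,E)$, at a cost $\lesssim1/\Lambda$. The chain rule and Lemma 5(1) give
$$
\partial\Phi^*[u]\ge-o(1)\ \text{ for feasible }\|u\|\le10,\qquad v'(s)+\tau'(s)\,\partial_\tau\Phi^*=o(1).
$$
These relations exclude three ranges of $s$.

- If $s<2$, no stage is active, so $\partial_\tau\Phi^*=0$ while $v'=-1$.
- If $2\le s\le T$, then $\partial_\tau\Phi^*=1+o(1)$, and Lemma 5(3) supplies a descent direction.
- If $s\ge T+1$, then $v'=1$ and $\partial_\tau\Phi^*\ge0$.

Thus $\tau=s\in(T,T+1)$, and Lemma 5(2) gives $V\le3$. All weights are now at least $\varepsilon^{-50}$, so $|r_t(h)|\le3\varepsilon^{50}$.

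*Decoding.* Choose $(\hat\tau,\hat h)\in[T,T+1]\times K$ measurably to minimise the distance from $(\hat\tau,E_{\hat\tau}(\hat h))$ to $z$. Let $\hat\theta(z)$ be the answer $\hat h$. This distance is $\lesssim1/\Lambda$, so Lemma 6 puts $\hat h$ within local distance $1$ of $h$. By (6), each $r_t$ changes by at most $C\lambda_t\le C\varepsilon^{50}$. ∎

#### Step 5: Rescaling

Let $z_0=(2,E_2(0))$. For every $P$ we have $\mathcal F(z_0)-\inf\mathcal F\lesssim T$, since $v\ge-T-1$, $D\ge1$, $\tilde\varphi_\omega\ge-1$ and $\tilde G\ge0$.

Denote the decision variable by $X$, and put $(s,x)=z_0+X/\varepsilon$. Let $A=\varepsilon^{2+\alpha}\ell^{-C'}$ for a large constant $C'$, and define
$$
\psi_\omega(X)=A\big[v(s)+\Lambda D(s,x)+H\tilde\varphi_\omega(\tau(s),x)\big],
$$
$$
g^1_\omega(X)=(X,\mathbf 1_\omega),\qquad g^2(X,y)=A\,\tilde G(\tau(s),x;y).
$$
Then $\mathcal J=A\mathcal F$.

The $j$th derivative of $g^2$ is $\lesssim A\varepsilon^{-j}$ for $j\le3$. For large $C'$, its second derivative therefore changes over a distance $r$ by at most $\min\{\varepsilon^\alpha,\varepsilon^{\alpha-1}r\}\le r^\alpha$. So $g^2$ is $\alpha$-regular. Likewise $\psi_\omega$ is $0$-regular. The map $g^1_\omega$ is affine and $1$-Lipschitz, with noise at most $1$. Since $T\lesssim\varepsilon^{-2-\alpha}$, the initial gap is at most $1$. Assumptions 1 and 2 hold.

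We also have $|\psi_\omega-\psi_{\omega'}|\lesssim AT$. When $\alpha=0$, the function $g^2(X,y)+\sum_\omega y_\omega\psi_\omega(X)$ is thus $0$-regular for large $C'$. In that case $\psi$ can be absorbed into the outer function.

Finally, take any algorithm that uses at most $n$ samples, and draw $U$ at random. By (4), $U$ is good with probability $1-o(1)$. If $U$ is good and the output satisfies $\|\nabla\mathcal J\|\le A/(\varepsilon\Lambda)$, Lemma 7 turns it into an answer satisfying the event in Lemma 3. Hence, with probability $1-o(1)$,
$$
\|\nabla\mathcal J(\tilde X)\|>A/(\varepsilon\Lambda).
$$
Choose $\varepsilon$ so that the right side equals $\sqrt{2\delta}$. Then some fixed $U$ has $\mathbb E\|\nabla\mathcal J(\tilde X)\|^2>\delta$. Since $\varepsilon^{1+\alpha}\lesssim\sqrt\delta$,
$$
n\ge c\,\varepsilon^{-4-\alpha}\ge\delta^{-(4+\alpha)/(2+2\alpha)}\big/\log^C(1/\delta).
$$
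This proves Theorem 1(ii). ∎
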